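# A Spanning Argument for the Generic Rank of Masked Mixture Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Mixture Factorization (MMF) models an $I\times J$ matrix by adding $K$ masked copies of one rank-$R$ factorization. Its main guarantee, due to Park, Lee, Lee, and Kang, is that the output has rank $\min\{I,J,KR\}$ for almost all parameters. However, their proof requires a Wronskian, a Taylor expansion of a determinant, and two separate block constructions. In this paper, we replace all of these by selecting independent vectors from a spanning set, twice. The argument treats all $I,J,K,R$ at once. It also yields a weaker sufficient condition on the masks, which is necessary when $KR\le\min\{I,J\}$.

**CCS Concepts:** • Computing methodologies → Factorization methods.

**Keywords:** Matrix factorization, Masked mixtures, Generic rank, Spanning sets

## 1 Introduction

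A product $UV^\top$ with $R$ latent dimensions has rank at most $R$. Masked Mixture Factorization (MMF), introduced by Park et al. [6], passes this limit by masking the same two factors in $K$ ways and adding the resulting products. Their expressivity theorem [6, Theorem 1] shows that the rank then generically equals its obvious upper bound, $\min\{I,J,KR\}$.

The work in that theorem lies in finding one parameter that attains the bound. Park et al. build it explicitly, with one construction for $KR\le\min\{I,J\}$ and a longer one for the remaining sizes. It is natural to ask: *does this parameter have to be built at all?* We show that it can simply be selected, since the independence hypothesis on the masks says exactly that a certain set of available rows spans $\mathbb R^{KR}$.

Our contributions are the following:

- **Proof.** We prove the expressivity theorem for all sizes, without Wronskians, block matrices, or a case distinction.
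- **Mask condition.** We show that the same argument applies to a larger class of masks, including $K$ copies of a single nonconstant function.

## 2 Related Work

**Generic Rank.** A nonzero analytic function on a connected open set vanishes only on a null set; Mityagin [5] gives a short proof. One nonzero minor therefore establishes an almost-everywhere rank bound. Jiang et al. [4] use this principle for Khatri–Rao products (see also [7]), and Park et al. [6] use it for MMF. Our last step is the same as theirs.

**Sampling Independent Functions.** It is classical that $n$ linearly independent functions have a nonsingular evaluation matrix at some $n$ points. Balov [1, Lemma 1] records a proof by induction on determinants and applies it to kernels of finite rank. Dell'Accio et al. [3] prove an almost-sure version for analytic functions. Chakraborty and Panaretos [2, Lemma 1] obtain nonsingular $d\times d$ samples of a continuous covariance kernel of rank at least $d$. Our selection step is a two-sided form of this classical idea, and we do not claim it as new linear algebra.

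**Positioning against the original proof.** The closest work is [6, Appendix A], the only earlier proof of the theorem that we know. We keep its concatenated factors and its use of unit vectors as rows of $U$ and $V$. That proof samples the masks separately for each latent dimension and then assembles the blocks. We instead work in all of $\mathbb R^{KR}$ at once, so nothing has to be assembled. Table 1 compares the two arguments.

**Table 1: Ingredients of the two proofs.**

| Task | Park et al. [6] | This paper |
|---|---|---|
| Using mask independence | Wronskian criterion; leading Taylor term of a determinant | Definition of linear independence |
| $KR\le\min\{I,J\}$ | Disjoint row groups; block-diagonal submatrices | Two selections from spanning sets |
| $KR>\min\{I,J\}$ | Groups of varying size; a second block construction; a minor in each block | No separate argument |
| Genericity | Zero set of an analytic minor | The same |

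## 3 Proposed Method

The argument rests on two principles:

1. **Rows can be prescribed separately** (Section 3.1). Each row of a concatenated factor has its own parameters.
2. **The two sides are selected in order** (Section 3.2). The rows on the right are chosen after those on the left are fixed.

### 3.1 Rows of the Masked Factors

We recall the model from [6]. Write $[n]=\{1,\dots,n\}$, and let $\odot$ be the entrywise product. The parameters are factors $U\in\mathbb R^{I\times R}$ and $V\in\mathbb R^{J\times R}$, together with real shifts $s^U_{k,i}$ and $s^V_{k,j}$ for $k\in[K]$, $i\in[I]$, $j\in[J]$. Fixed mask functions $f_k^U,f_k^V$ define the masks

$$M_k^U(i,r)=f_k^U(r;s^U_{k,i}),\qquad M_k^V(j,r)=f_k^V(r;s^V_{k,j}),\qquad r\in[R].$$

The output is

$$\widehat X=\sum_{k=1}^K(U\odot M_k^U)(V\odot M_k^V)^\top=U_{\rm cat}V_{\rm cat}^\top, \tag{1}$$

where the concatenated factors have columns indexed by $(k,r)\in[K]\times[R]$ and entries

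$$(U_{\rm cat})_{i,(k,r)}=U_{i,r}\,f_k^U(r;s^U_{k,i}),\qquad (V_{\rm cat})_{j,(k,r)}=V_{j,r}\,f_k^V(r;s^V_{k,j}). \tag{2}$$

No two of the $I+J$ rows in Eq. (2) share a parameter.

### 3.2 Ordered Selection

Full rank of both concatenated factors does not always suffice: the $1\times2$ matrices $(1,0)$ and $(0,1)$ have full rank, yet $(1,0)(0,1)^\top=0$. We therefore first select independent rows on the left, forming a matrix $A$. We then select rows on the right whose *images under $A$* are independent. This is possible because a surjective linear map sends a spanning set to a spanning set.

## 4 Theoretical Analysis

We first state the expressivity theorem (Section 4.1), and then relax its condition on the masks (Section 4.2).

### 4.1 Expressivity

**Notation.** Let $d=\min\{I,J,KR\}$, and let the parameter $\theta$ range over $\Theta\subseteq\mathbb R^{(I+J)(K+R)}$. By Eq. (1), $\operatorname{rank}\widehat X(\theta)\le d$ for every $\theta$. As in [6], the factors and shifts are free parameters; the precise meaning is given after the theorem.

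**Theorem 1** (Park et al. [6]). *Suppose that $\Theta$ is open and connected, and that:*

*(C1) The entries of $U$, $V$, and all masks $M_k^U,M_k^V$ depend real-analytically on $\theta$.*

*(C2) There is an open interval $\mathcal S$ such that, for every $r\in[R]$, the functions $f_1^U(r;\cdot),\dots,f_K^U(r;\cdot)$ are linearly independent on $\mathcal S$, and so are $f_1^V(r;\cdot),\dots,f_K^V(r;\cdot)$.*

*Then $\operatorname{rank}\widehat X(\theta)=\min\{I,J,KR\}$ for all $\theta\in\Theta$ outside a set of Lebesgue measure zero.*

*Proof.* See Appendix A. □

By *free parameters* we mean only the following. Take any $0/1$ matrices $U,V$, and give each of their rows one shift in $\mathcal S$, common to all $K$ components. Then this configuration occurs at some $\theta$, either in $\Theta$ or in a larger connected open set on which (C1) still holds.

This is automatic for every $\Theta$ when $\theta$ lists the trainable scalars and the mask functions are analytic on $\mathbb R$, since the larger set can be the whole space. Analyticity on an open interval containing $\mathcal S$ and the shifts occurring in $\Theta$ also suffices: let the factors be arbitrary and the shifts range over that interval. For other parameterizations, it is the freedom that [6] uses tacitly when assigning $0/1$ factors and shifts in $\mathcal S$. Some such convention is unavoidable, because the constant map $U(\theta)\equiv0$ is compatible with (C1) and (C2) as written.

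### 4.2 A Sharp Mask Condition

The proof of Theorem 1 uses (C2) only to obtain spanning sets. Varying the $K$ shifts of a row separately produces spanning sets under a weaker condition.

**Theorem 2.** *Let $\theta$ list all factor entries and shifts, and let the mask functions be real-analytic on $\mathbb R$. Consider the condition:*

*(C2′) For every $r\in[R]$, none of $f_1^U(r;\cdot),\dots,f_K^U(r;\cdot)$ is identically zero and at most one is constant; the same holds on the $V$ side.*

*If (C2′) holds, then $\operatorname{rank}\widehat X(\theta)=d$ for almost every $\theta$. If it fails, then $\operatorname{rank}\widehat X(\theta)<KR$ for every $\theta$.*

*Proof.* See Appendix B. □

An independent family contains neither the zero function nor two constants, so (C2) implies (C2′). For $K\ge2$ the converse is false, since $K$ copies of one Gaussian satisfy (C2′). When $KR\le\min\{I,J\}$, Theorem 2 characterizes the analytic masks that give generic rank $KR$.

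## 5 Conclusion

In this paper, we prove the expressivity theorem for MMF by two selections from spanning sets, followed by the standard genericity step. One argument covers all matrix sizes, and analyticity enters only at the end. The argument also shows that, with separate shifts, the mask functions need not be distinct for the model to reach maximal rank.

## A Proof of Theorem 1

We need one standard fact, which [6] also uses. To keep the paper self-contained, we include Mityagin's argument [5].

**Lemma 3.** *A real-analytic function $g\not\equiv0$ on a connected open subset of $\mathbb R^n$ is nonzero almost everywhere.*

*Proof.* The set where $g$ and all its partial derivatives vanish is closed, and it is open by analyticity. It is not the whole domain, so it is empty. At any zero of $g$, a nonvanishing derivative of least order therefore gives a multi-index $\alpha$ with $\partial^\alpha g=0$ and $\nabla\partial^\alpha g\ne0$ at that point. For fixed $\alpha$, such points form a smooth hypersurface by the implicit function theorem, and hence a null set. There are countably many $\alpha$. □

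*Proof of Theorem 1.* We show that the available rows span, select $d$ of them on each side, and apply Lemma 3 to the resulting minor. Subsets of null sets are null, so we may first replace $\Theta$ by the larger domain of Section 4.1, if one is needed.

**Step 1: Spanning.** Let $r\in[R]$ and $t\in\mathcal S$. Set a row of $U$ equal to the unit vector $e_r$, and set all its shifts to $t$. By Eq. (2), the corresponding row of $U_{\rm cat}$ is

$$a(r,t)=\sum_{k=1}^K f_k^U(r;t)\,e_{(k,r)}\in\mathbb R^{KR}.$$

Let $\mathcal A$ be the set of all these vectors. If $c\in\mathbb R^{KR}$ is orthogonal to $\mathcal A$, then

$$\sum_{k=1}^K c_{(k,r)}\,f_k^U(r;t)=0\qquad\text{for all } r\in[R],\ t\in\mathcal S,$$

so $c=0$ by (C2). Thus $\mathcal A$ spans $\mathbb R^{KR}$. So does the analogous set $\mathcal B$ of rows of $V_{\rm cat}$.

**Step 2: Selection.** Since $d\le KR$, we can select linearly independent $a_1,\dots,a_d\in\mathcal A$. The matrix $A$ with these rows maps $\mathbb R^{KR}$ onto $\mathbb R^d$, so $\{Ab:b\in\mathcal B\}$ spans $\mathbb R^d$. Select $b_1,\dots,b_d\in\mathcal B$ such that $Ab_1,\dots,Ab_d$ is a basis.

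Since $d\le I,J$ and different rows have separate parameters, some $\theta_0$ makes $a_1,\dots,a_d$ the first rows of $U_{\rm cat}$ and $b_1,\dots,b_d$ the first rows of $V_{\rm cat}$. The leading $d\times d$ submatrix of $\widehat X(\theta_0)$ is then $[\,Ab_1\ \cdots\ Ab_d\,]$, which is invertible.

**Step 3: Genericity.** The leading $d\times d$ minor of $\widehat X(\theta)$ is analytic by (C1) and nonzero at $\theta_0$. By Lemma 3, it is nonzero almost everywhere. Wherever it is nonzero, the rank attains its upper bound $d$. □

## B Proof of Theorem 2

*Proof.* We treat the two assertions in turn.

**Step 1: Sufficiency.** Now let $\mathcal A$ and $\mathcal B$ consist of all possible rows of $U_{\rm cat}$ and $V_{\rm cat}$, with arbitrary factor entries and shifts. Fix $r$, and set a row of $U$ equal to $e_r$.

If $f_k^U(r;\cdot)$ is nonconstant, changing only the $k$-th shift gives two members of $\mathcal A$ whose difference is a nonzero multiple of $e_{(k,r)}$. Hence $e_{(k,r)}\in\operatorname{span}\mathcal A$.

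By (C2′), at most one index $k_0$ remains, and its mask function is a nonzero constant. Subtracting from $a(r,0)$ its components along the unit vectors already obtained shows that $e_{(k_0,r)}\in\operatorname{span}\mathcal A$ too.

Thus $\mathcal A$ spans $\mathbb R^{KR}$, and likewise $\mathcal B$. Steps 2 and 3 of Appendix A now apply unchanged on the whole parameter space.

**Step 2: Necessity.** Suppose that (C2′) fails, say on the $U$ side. If $f_k^U(r;\cdot)\equiv0$, then column $(k,r)$ of $U_{\rm cat}$ is zero. If $f_k^U(r;\cdot)$ and $f_l^U(r;\cdot)$ are constant with $k\ne l$, then columns $(k,r)$ and $(l,r)$ are both multiples of column $r$ of $U$. In either case, $\operatorname{rank}\widehat X\le\operatorname{rank}U_{\rm cat}<KR$. □
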